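# Calibrating the Kernel Fisher Discriminant Test for Regression Models: The $n^{4/5}$ Bootstrap Threshold and How to Pass It

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernel Fisher discriminant test of a regression model becomes more sensitive to high frequencies as its effective dimension $d$ grows, but its existing null theory requires $d=o(n^{1/3})$. We obtain its distribution over a much wider range, under the null and under local alternatives, with estimated parameters and skewed, heteroskedastic errors. For Sobolev kernels, the multiplier bootstrap with Mammen's weights is valid when $d=o(n^{4/5})$, and no multiplier distribution does better. A signed combination of finitely many bootstraps removes this barrier. It gives a pivotal statistic for $d\le n^{1-c}$, for any $c>0$, and a valid test that searches over a grid of regularization parameters.

**Keywords:** Specification Tests, KFDA, Multiplier Bootstrap, Effective Dimension, Skewness

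**JEL Classification:** C12, C15, C52

## 1. Introduction

Conclusions drawn from a parametric regression are only as reliable as its functional form. Consistent checks of that form are usually built from local smoothing (Härdle & Mammen, 1993; Zheng, 1996) or from integrated conditional moments (Bierens, 1982). The first family is better at detecting oscillating departures, and the second at detecting smooth ones.

Li & Song (2024) connect the two families through kernel Fisher discriminant analysis (KFDA). A regularization parameter $\gamma$ determines how many spectral directions receive nearly full weight, and two quantities $d_1$ and $d_2^2$ count these directions. Their Theorem 5 states that the studentized statistic is asymptotically standard normal if $\gamma\to0$ and

$$\frac{d_1}{d_2\,\gamma\sqrt n}\to0. \tag{1}$$

For a bounded kernel, (1) forces $d_1=o(n^{1/3})$. Their bootstrap is justified only for fixed $\gamma$, and the choice of $\gamma$ is left open.

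The difficulty at small $\gamma$ is that the same residuals enter the mean element and the covariance operator. With skewed errors, this dependence shifts the statistic. We determine the shift and how much of it a bootstrap can reproduce.

**One approximation for fixed and vanishing regularization.** Theorem 1 gives the distribution of the statistic far beyond (1), with explicit shifts under the null and under local alternatives.

**An exact bootstrap threshold.** Theorems 2 and 3 show that matching the third moment extends validity to effective dimension $o(n^{4/5})$, and that every multiplier law fails beyond this order.

**Calibration in nearly linear dimension.** Theorem 4 passes the threshold by extrapolating over multiplier laws. It holds simultaneously over a grid of kernels and regularization parameters.

For a Sobolev kernel of order $s$ in $p$ covariates, the effective dimension is $d=\gamma^{-p/(2s)}$, and the results read as follows.

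| Calibration | Range of validity |
|---|---|
| Normal, under (1) | $d=o(n^{p/(4s+p)})$ |
| Normal; Rademacher or Gaussian multipliers | $d=o(n^{2/3})$, sharp |
| Multipliers with $\mathbb Ev^3=\pm1$ | $d=o(n^{4/5})$, sharp |
| Extrapolated bootstrap | $d\le n^{1-c}$, any $c>0$ |

Sections 2 and 3 define the statistic and state the assumptions. Section 4 gives its distribution, and Section 5 treats the bootstrap. Section 6 discusses related work, and Section 7 concludes. The proofs are in the appendices.

## 2. Projected Mean Element and Covariance Operator

We observe $(Y_i,X_i)$, $i\le n$, and test a model $\mathcal M_\theta$, $\theta\in\mathbb R^q$, for the conditional mean, with $q$ fixed. Write

$$\varepsilon_i(\theta)=Y_i-\mathcal M_\theta(X_i),\qquad g_i(\theta)=\nabla_\theta\varepsilon_i(\theta),\qquad \varepsilon_i=\varepsilon_i(\theta_0),\qquad \hat\varepsilon_i=\varepsilon_i(\hat\theta).$$

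We condition on the covariates throughout. For a random design, it suffices that the assumptions hold with probability tending to one. The null hypothesis is $\mathbb E\varepsilon_i=0$ for all $i$.

Let $k$ be the reproducing kernel of a Hilbert space $\mathcal H$, and let $\mathbb E_n$ denote the sample average. With $g$ evaluated at $\hat\theta$, define

$$\tilde k_i=k(X_i,\cdot)-g_i^\top(\mathbb E_ngg^\top)^{-1}\mathbb E_n\big(g\,k(X,\cdot)\big),\qquad \hat\mu=\mathbb E_n(\hat\varepsilon\tilde k),\qquad \hat\Sigma=\mathbb E_n(\hat\varepsilon^2\,\tilde k\otimes\tilde k).$$

*Remark.* We project the kernel, in the manner of Escanciano & Goh (2014). Equation (8) of Li & Song (2024), read literally, projects the products $\hat\varepsilon_ik(X_i,\cdot)$. That would give $\hat\mu=0$ in every model with an intercept.

Below, $D_e$ is the diagonal matrix with diagonal $e$, the symbol $\circ$ is the entrywise product, and $c,C$ are positive constants.

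## 3. The KFDA Statistic and Its Leverage

### 3.1. Matrix Form

Let $\mathbf K=(k(X_i,X_j))_{i,j}$. Let $\Pi_\theta$ be the orthogonal projection onto the complement of the columns of the $n\times q$ matrix with rows $g_i(\theta)^\top$. For $e\in\mathbb R^n$, put

$$P_\theta(e)=I-n\gamma\,(D_e\Pi_\theta\mathbf K\Pi_\theta D_e+n\gamma I)^{-1},\qquad \hat P=P_{\hat\theta}(\hat\varepsilon).$$

The maximized Fisher ratio is $n\|(\hat\Sigma+\gamma I)^{-1/2}\hat\mu\|_{\mathcal H}^2=\mathbf 1^\top\hat P\mathbf 1$. Its centering and scale are $\hat d_1=\operatorname{Tr}\hat P$ and $\hat d_2=\|\hat P\|_{HS}$. The studentized statistic of Li and Song is therefore

$$\hat T=\frac{\hat Q}{\sqrt2\,\hat d_2},\qquad \hat Q=\sum_{i\ne j}\hat P_{ij}.$$

### 3.2. Assumptions

Set $\sigma_i^2=\mathbb E\varepsilon_i^2$, $w_i=\varepsilon_i/\sigma_i$, $m_i=\mathbb Ew_i$ and $\kappa_i=\mathbb Ew_i^3$. The null is $m=0$. Define

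$$H_\theta=P_\theta(\sigma),\qquad H=H_{\theta_0},\qquad d_1=\operatorname{Tr}H,\qquad d_2=\|H\|_{HS}.$$

The nonzero eigenvalues of $H$ are $\lambda_j/(\lambda_j+\gamma)$, where the $\lambda_j$ are those of the projected covariance operator given the design. On $\Theta_n=\{\theta:\|\theta-\theta_0\|\le n^{-1/2}\log n\}$, define the maximal leverage and the maximal absolute row sum:

$$\ell=\sup_{\Theta_n}\max_i(H_\theta)_{ii},\qquad \Lambda=\sup_{\Theta_n}\max_i\sum_j|(H_\theta)_{ij}|.$$

The kernel, $\gamma$ and the error distributions may depend on $n$.

> **Assumption 1.** $\hat\theta-\theta_0=O_p(n^{-1/2})$. On $\Theta_n$, the $\varepsilon_i(\theta)$ are twice continuously differentiable, their first two derivatives are uniformly bounded by $n^{o(1)}$, and $\mathbb E_ngg^\top\succeq cI$.

> **Assumption 2.** $|k|\le C$. The $\varepsilon_i$ are independent, $\sigma_i\ge c$, and $\sup_{n,i}\mathbb E|\varepsilon_i|^r<\infty$ for every $r$. Moreover, $\|m\|^2\le n^{o(1)}d_2$.

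> **Assumption 3.** For some $c_0>0$:
>
> (i) $\gamma\ge n^{-C}$, $d_2\ge c$ and $n\gamma+d_2\ge n^{c_0}$;
>
> (ii) $\ell d_1\le n^{-c_0}d_2^2$;
>
> (iii) either $\Lambda^2\ell\le1$ or $\ell^{3/2}d_1\le n^{-c_0}d_2$.

Li and Song do not state our moment and variance conditions, although the proof of their Lemma 7 treats the errors as bounded. They use integrable envelopes in place of our derivative bounds. We do not need their condition $\sum_j\lambda_j^{1/2}<\infty$.

### 3.3. Admissible Regularization

Assumptions 1 and 2 give $(I-\Pi_\theta)_{ii}\le n^{o(1)-1}$ and $\|\mathbf K\|\le Cn$. Hence $(\Pi_\theta\mathbf K\Pi_\theta)_{ii}\le n^{o(1)}$, and

$$\ell\le n^{o(1)}/(n\gamma). \tag{2}$$

Thus, for any bounded kernel with $d_2\ge c$, Assumption 3 holds as soon as

$$n\gamma\ge n^{c}\max\{d_1/d_2^2,\ (d_1/d_2)^{2/3}\}.$$

This covers fixed $\gamma$ and the whole range (1), with $d_1,d_2$ computed given the design. For Sobolev kernels, much more is true.

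**Proposition 1.** Let $\mathcal X$ be $[0,1]^p$ or the $p$-dimensional unit torus. Let $s>p/2$ be an integer and $\|f\|_{\mathcal H}^2=\sum_{|\alpha|\le s}\|\partial^\alpha f\|_{L^2}^2$. Let the $X_i$ be i.i.d. with a density bounded above and away from zero. Suppose that Assumptions 1 and 2 hold and that $\theta\mapsto\nabla_\theta\mathcal M_\theta$ is continuous with values in $C^s(\mathcal X)^q$. Fix $c>0$ and put $d=\gamma^{-p/(2s)}$. With probability tending to one, uniformly over $1\le d\le n^{1-c}$,

$$d_1\asymp d_2^2\asymp n\ell\asymp d,\qquad \Lambda\le C,$$

and $\sum_{i,j}H_{ij}^3\asymp d^2/n$ once $d$ exceeds a constant. In particular, Assumption 3 holds throughout this range.

*Proof:* See Section A.1. □

## 4. Asymptotic Results

With $h$ the diagonal of $H_\theta$, define

$$b(\theta)=\sum_{i,j}\kappa_i\kappa_j\big\{h_i(H_\theta)_{ij}h_j+(H_\theta)_{ij}^3\big\},\qquad \delta(\theta)=m^\top H_\theta m-2m^\top H_\theta(\kappa\circ h).$$

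We have $0\le b\le C\ell d_1$ on $\Theta_n$. If the model is linear in $\theta$, neither quantity depends on $\theta$. For $Z\sim\mathcal N(0,I_n)$, let

$$G=\frac{Z^\top HZ-d_1+2m^\top HZ}{\sqrt2\,d_2},\qquad G_0=\frac{Z^\top HZ-d_1}{\sqrt2\,d_2}.$$

**Theorem 1 (Distribution under the Null and Local Alternatives).** Suppose that Assumptions 1–3 hold and

$$\ell^2d_1/d_2\to0. \tag{3}$$

Then $\hat d_2/d_2\to_p1$ and

$$\sup_t\left|\mathbb P\left(\hat T-\frac{b(\hat\theta)+\delta(\hat\theta)}{\sqrt2\,\hat d_2}\le t\right)-\mathbb P(G\le t)\right|\to0.$$

If $d_2\to\infty$ and $\|m\|=o(d_2)$, then $G\to_d\mathcal N(0,1)$.

*Proof:* See Section A.2. □

In the setting of Proposition 1, condition (3) is $d=o(n^{4/5})$. Under (1), the bound (2) gives $b=o(d_2)$, and we recover the normal limit of Li and Song. For fixed $\gamma$ we recover their weighted chi-square law in studentized form.

*Remark.* Theorem 1 also amends their local power results. For fixed $\gamma$, the term $2m^\top HZ$ does not vanish, but it is missing from their Theorem 4. Their Theorem 7 requires both (1) and $\sqrt n/d_2=O(1)$, which are incompatible because $d_2^2\le C/\gamma$.

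## 5. Critical Values via Multiplier Bootstrap

### 5.1. A Single Multiplier Law

A *multiplier law* is a fixed distribution with mean zero, variance one and finite moments $\nu_r$ of all orders. Draw i.i.d. multipliers $v_i$, independently of the data, and compute

$$\hat Q^*=\sum_{i\ne j}P_{\hat\theta}(v\circ\hat\varepsilon)_{ij}.$$

The test rejects when $\hat Q$ exceeds the conditional $(1-\alpha)$-quantile of $\hat Q^*$. As in Li & Song (2024), each draw recomputes the mean element, the covariance operator and $\hat d_1$. Unlike them, we keep the scale $\hat d_2$ fixed, so that it cancels. We write $\mathbb P^*$ and $\mathbb E^*$ for probability and expectation given the data, $\Phi$ for the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 2 (Bootstrap Validity).** Under Assumptions 1–3 and (3),

$$\sup_t\left|\mathbb P^*\left(\frac{\hat Q^*-\nu_3^2\,b(\hat\theta)}{\sqrt2\,d_2}\le t\right)-\mathbb P(G_0\le t)\right|\to_p0.$$

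If $\nu_3^2=1$, the null rejection probability tends to $\alpha$. For any multiplier law, if the model is linear in $\theta$, $d_2\to\infty$ and $\|m\|=o(d_2)$, the rejection probability is

$$\Phi\left(\frac{\delta+(1-\nu_3^2)\,b}{\sqrt2\,d_2}-z_\alpha\right)+o(1).$$

*Proof:* See Section A.2. □

The two-point law of Mammen (1993) has $(\nu_3,\nu_4,\nu_5)=(1,2,3)$, so it qualifies. The next theorem shows that no choice of multipliers allows (3) to be relaxed.

**Theorem 3 (Sharp Thresholds).** In Proposition 1, take the uniform design on the torus, $\mathcal M_\theta\equiv\theta$ and $\hat\theta=\bar Y$. Let the errors be i.i.d. and independent of the design, with a fixed law having mean zero, variance one and finite moments $\mu_r$. Let $d\to\infty$ with $d\le n^{1-c}$.

(i) If $\mu_3\ne0$, the test $\hat T>z_\alpha$ has limiting size $\alpha$ if and only if $d=o(n^{2/3})$. The same holds for every bootstrap test with $\nu_3^2\ne1$.

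(ii) If $\mu_3\ne0=\mu_5$, every bootstrap test with $\nu_3^2=1$ has limiting size $\alpha$ if and only if $d=o(n^{4/5})$. Such error laws exist with six support points.

(iii) If $\nu_3^2=1$ and $\nu_3\nu_5\ne1$, as for Mammen's law, there is a six-point error law under which the size tends to one whenever $d/n^{4/5}\to\infty$.

*Proof:* See Section A.3. □

### 5.2. Extrapolating over Multiplier Laws

The obstruction in Theorem 3 is the inequality $\nu_4\ge1+\nu_3^2$: no probability law has $\nu_3=\nu_4=1$. A signed measure can have these moments, and we reach it by extrapolation. Fix an even integer $J\ge4$ with $J>2/c_0$.

1. Let $\pi_0$ be uniform on $J+1$ points, with mean zero and variance one. Let $\pi_1$ be the signed measure on these points whose first moment is zero and whose moments of orders $0,2,3,\dots,J$ equal one. It solves a Vandermonde system.
2. Put $\pi_t=(1-t)\pi_0+t\pi_1$. Choose $0=t_0<\dots<t_J$ so small that every $\pi_{t_j}$ is nonnegative. Each is then a multiplier law.
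3. With $\mathbb E_j^*$ the bootstrap expectation under $\pi_{t_j}$, compute

$$\hat b=\sum_{j=0}^JL_j\,\mathbb E_j^*\hat Q^*,\qquad L_j=\prod_{i\ne j}\frac{1-t_i}{t_j-t_i},\qquad \tilde T=\frac{\hat Q-\hat b}{\sqrt2\,\hat d_2}.$$

To avoid choosing $\gamma$, take $N=n^{o(1)}$ pairs $(k,\gamma)$, indexed by $l$. A dyadic grid of values of $\gamma$ is one example. The *maximum test* rejects when $\max_l\tilde T_l$ exceeds the conditional $(1-\alpha)$-quantile of $\max_l\hat Q_l^*/(\sqrt2\,\hat d_{2,l})$. This quantile is computed with Rademacher multipliers common to all $l$.

**Theorem 4 (Extrapolated Bootstrap).**

(i) Under the null and Assumptions 1–3, without condition (3),
$$\sup_t|\mathbb P(\tilde T\le t)-\mathbb P(G_0\le t)|\to0.$$
In particular, $\tilde T\to_d\mathcal N(0,1)$ if $d_2\to\infty$.

(ii) Under the null, if Assumptions 1–3 hold for all $N$ pairs with common constants, the size of the maximum test tends to $\alpha$.

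(iii) The power of the maximum test tends to one if some pair satisfies Assumptions 1–3, $\ell^2d_1=O(d_2)$ and $\delta(\hat\theta)/\{d_2\log(2N)+\|m\|\}\to_p\infty$.

*Proof:* See Section A.4. □

For Sobolev kernels, parts (i) and (ii) cover the entire range $1\le d\le n^{1-c}$.

## 6. Discussion

### 6.1. Regularized Kernel Tests

Condition (1) goes back to the two-sample test of Harchaoui et al. (2007). Later work avoids the dependence between the mean element and the operator by changing the statistic. Hagrass et al. (2024) split the sample. Sang et al. (2026) prove a normal limit and minimax rates for regression over a wide range of regularization, with an operator estimated from independent auxiliary covariates. That operator contains no residuals, so the shift studied here does not arise. Escanciano (2026) justifies a multiplier bootstrap for kernel statistics without covariance weighting. Maximizing over a grid, as in Theorem 4, follows Horowitz & Spokoiny (2001).

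### 6.2. Self-Normalized Quadratic Forms

The two sums in $b$ are versions of the skewness measures in the fixed-dimensional expansion of Hotelling's statistic (Fujikoshi, 1997). In growing dimension, Li, Pan & Zhou (2026) study the off-diagonal bias of that statistic for data matrices with i.i.d. entries. The features $\varepsilon_ik(X_i,\cdot)$ lack this structure, because one error multiplies every coordinate. Boot & Ligtenberg (2023) allow proportionally many moment conditions under an invariance assumption that rules out skewed errors.

### 6.3. Moment Matching

Third-moment matching is due to Liu (1988) and Mammen (1993). Zhilova (2020) and Deng & Zhang (2020) study its benefits for norms and maxima of high-dimensional sums. Our correction is a Richardson-type extrapolation. The closest idea we know of is in arXiv:2612.33613, which combines two wild bootstrap runs to cancel the effect of the fourth multiplier moment on the coverage of componentwise self-normalized maxima. Here the whole covariance operator is inverted, and the higher moments decide whether the test is valid to first order.

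## 7. Conclusion

The KFDA test can be calibrated at much lighter regularization than (1) permits. For Sobolev kernels, a single multiplier law reaches effective dimension $o(n^{4/5})$ and no further, while finitely many laws reach any power of $n$ below one. These results are asymptotic. The weights $L_j$ can be large, and we have not studied their finite-sample effect. Power beyond the range $\ell^2d_1=O(d_2)$ also remains open.

## Appendix A. Proofs

Borrowing a notation from random matrix theory, we write $V\prec a$ if $\|V\|_{L^r}\le C_{r,\epsilon}n^\epsilon a$ for all $r\ge1$ and $\epsilon>0$. Such bounds can be multiplied. They are preserved by conditional expectations and by maxima over $n^C$ variables. We call $V$ *negligible* if $V\prec n^{-c}d_2$ for some $c>0$.

Since $\max(d_2,d_2^2)\le d_1\le n\ell$, the assumptions give $c/n\le\ell\le n^{-c_0}$. They also show that

$$\sqrt{\ell d_1},\qquad d_1/\sqrt n,\qquad \sqrt\ell\,\|m\|^2$$

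are negligible. We use freely that $0\preceq H\preceq I$, $|H_{ij}|\le\ell$, $\sum_jH_{ij}^2\le h_i$ and $\|h\|^2\le\ell d_1$.

For a random vector $x$, define

$$Q_\theta(x)=\sum_{i\ne j}P_\theta(\sigma\circ x)_{ij},\qquad U_\theta(x)=\sum_{i\ne j}(H_\theta)_{ij}(x_ix_j-\mathbb Ex_ix_j),\qquad U=U_{\theta_0}.$$

Let $\beta_v(\theta)=\mathbb EQ_\theta(v\circ w)$, where $v$ is a multiplier vector or $v=\mathbf 1$. The event $\hat\theta\in\Theta_n$ has probability tending to one. On it, Lemma 4 shows that, up to negligible errors,

$$\hat Q=\beta_{\mathbf 1}(\hat\theta)+U(w),\qquad \hat Q^*=\beta_v(\hat\theta)+U(v\circ w),\qquad \hat d_2=d_2. \tag{4}$$

### A.1 Proof of Proposition 1

Put $t=\gamma^{1/(2s)}$, so that $d=t^{-p}$, and let $\|f\|_t^2=\sum_{|\alpha|\le s}t^{2|\alpha|}\|\partial^\alpha f\|_{L^2}^2$. The interpolation inequality and the Sobolev embedding on cubes of side $t$ (Adams & Fournier, 2003, Chapters 4–5) give

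$$\|f\|_t^2\asymp\|f\|_{L^2}^2+\gamma\|f\|_{\mathcal H}^2,\qquad \|f\|_\infty^2\le Cd\,\|f\|_t^2.$$

*Step 1: sampling.* Partition $\mathcal X$ into congruent cubes of side $u$, with $u^{-p}\asymp n^{1-c/2}$. Then $u/t\to0$ uniformly. By Chernoff's bound, with probability tending to one all cell counts are $1+o(1)$ times their expectations. We work on this event.

The Sobolev–Poincaré inequality on each cell gives $u^p\sum_{\text{cells}}(\operatorname{osc}f)^2\le C(u/t)^2\|f\|_t^2$. Replacing $f$ by its cell averages therefore shows that, uniformly in $f$,

$$\Big|\mathbb E_nf^2-\int f^2\,dP_X\Big|=o(1)\,\|f\|_t^2. \tag{5}$$

Hence $a(f,f')=\mathbb E_n(\sigma^2ff')+\gamma\langle f,f'\rangle_{\mathcal H}$ satisfies $a(f,f)\asymp\|f\|_t^2$. Let $\Gamma$ be the reproducing kernel of $(\mathcal H,a)$, and write $\Gamma_y=\Gamma(\cdot,y)$. Without the projection, $H$ would equal $H^0=(\sigma_i\sigma_j\Gamma(X_i,X_j)/n)_{i,j}$.

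*Step 2: decay.* We use the exponential weights of Combes & Thomas (1973). Fix $y$ and $\lambda\in(0,1)$. Let $\varphi$ be a mollification at scale $t$ of $\lambda\operatorname{dist}(\cdot,y)/t$. It differs from that function by at most $\lambda$, and $|\partial^\alpha\varphi|\le C\lambda t^{-|\alpha|}$ for $1\le|\alpha|\le s$. By Leibniz's rule,

$$|a(e^{-\varphi}f,e^{\varphi}f)-a(f,f)|\le C\lambda\|f\|_t^2.$$

Take $\lambda$ to be a small constant and $f=e^\varphi\Gamma_y$. Then

$$c\|f\|_t^2\le a(\Gamma_y,e^\varphi f)=e^{\varphi(y)}f(y)\le C\sqrt d\,\|f\|_t,$$

so $\|f\|_t\le C\sqrt d$. Together with $\|e^{-\varphi}\|_{L^2}\le Cd^{-1/2}$ and the cell counts, this yields, for $|\alpha|\le s$,

$$|\Gamma(x,y)|\le Cd\,e^{-\lambda\operatorname{dist}(x,y)/t},\qquad t^{|\alpha|}\|\partial^\alpha\Gamma_y\|_{L^1}\le C,\qquad \mathbb E_n|\Gamma_y|\le C. \tag{6}$$

*Step 3: projection.* Suppose that $\gamma$ is below a small constant $\gamma_0$, and fix $\theta\in\Theta_n$. Let $e_1,\dots,e_q$ be an $\mathcal H$-orthonormal basis of the span of the components of $g$. These functions stay in a compact subset of $C^s$.

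The projection maps $\mathcal H$ onto $\mathcal H_0=\{f:\mathbb E_n(gf)=0\}$. The smallest squared norm of a preimage of $f\in\mathcal H_0$ is $\|f\|_{\mathcal H}^2-\sum_j\langle f,e_j\rangle_{\mathcal H}^2$. Thus $(H_\theta)_{ij}=\sigma_i\sigma_j\Gamma''(X_i,X_j)/n$, where $\Gamma''$ is the reproducing kernel of $\mathcal H_0$ under

$$a'(f,f)=a(f,f)-\gamma\sum_j\langle f,e_j\rangle_{\mathcal H}^2.$$

The $a$-representer of $\sqrt\gamma\langle\cdot,e_j\rangle_{\mathcal H}$ is $\rho_j(y)=\sqrt\gamma\langle\Gamma_y,e_j\rangle_{\mathcal H}$, which is bounded by (6). Its $a$-norm tends to zero uniformly as $\gamma\to0$. Indeed, if $a(f,f)\le1$, then $\sqrt\gamma f$ is bounded in $\mathcal H$ and tends to zero in $L^2$, so it tends weakly to zero in $\mathcal H$. By Woodbury's formula, the kernel of $(\mathcal H,a')$ is therefore

$$\Gamma'=\Gamma+\rho^\top\big(I-[a(\rho_i,\rho_j)]\big)^{-1}\rho=\Gamma+O(1).$$

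Restriction to $\mathcal H_0$ gives $\Gamma''=\Gamma'-\zeta^\top V^{-1}\zeta$. Here $\zeta(y)=\mathbb E_n(g\Gamma'_y)=O(1)$, and $V$ is the $a'$-Gram matrix of $\zeta$. For $z\in\mathbb R^q$, the choice $f=z^\top g$ shows that

$$z^\top Vz=\sup_f\frac{\{\mathbb E_n(z^\top g\,f)\}^2}{a'(f,f)}\ge c\|z\|^2.$$

Consequently $H_\theta=H^0+O(1/n)$ entrywise. Now (6) gives $\ell\le Cd/n$ and $\Lambda\le C$.

*Step 4: lower bounds.* Choose at least $cd$ disjointly supported nonnegative bumps $f_j$ at scale $t$, with $a(f_j,f_j)=1$. They are $a$-orthonormal, and each exceeds $c\sqrt d$ at $cn/d$ or more design points. The matrix $H^0$ is the $a$-Gram matrix of the vectors $\sigma_i\Gamma_{X_i}/\sqrt n$. Bessel's inequality for the sum of their $r$-th tensor powers gives, for $r=2,3$,

$$\sum_{i,i'}(H^0_{ii'})^r\ge\sum_j\Big\{\sum_i\big(\sigma_if_j(X_i)/\sqrt n\big)^r\Big\}^2\ge cd\,(d/n)^{r-2}.$$

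Replacing $H^0$ by $H$ changes the left side by $O(1)$ for $r=2$ and by $O(d/n)$ for $r=3$. Since $d_2^2\le d_1\le n\ell$ and $\sum|H_{ij}|^3\le\ell d_1$, the stated orders follow for $\gamma\le\gamma_0$.

For $\gamma_0\le\gamma\le1$, the argument for (2) with bounded gradients gives $|(H_\theta)_{ij}|\le C/n$. Also $d_2(\gamma)\ge\gamma_0d_2(\gamma_0)\ge c$, which settles this case. Finally, $n\gamma+\sqrt d\ge n^{p/(4s+p)}$, so Assumption 3 holds. □

### A.2 Proof of Theorem 1 and Theorem 2

The coordinates of $v\circ w$ have mean zero, variance one and third moments $\nu_3\kappa_i$. By Lemma 3 and (3), uniformly on $\Theta_n$,

$$\beta_{\mathbf 1}=b+\delta+o(d_2),\qquad \beta_v=\nu_3^2b+o(d_2).$$

Both distributional approximations follow from (4) and Lemma 5. The $o(d_2)$ terms are harmless by inequality (I4) of Appendix B. The eigenvalues of $H$ lie in $[0,1]$, so Lyapunov's theorem gives $G_0\to_d\mathcal N(0,1)$ when $d_2\to\infty$. Moreover, $G-G_0=O_p(\|m\|/d_2)$.

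Under the null with $\nu_3^2=1$, the statistic and its bootstrap version have the same centering. Let $F_n$ be the continuous distribution function of $G_0$. At the normalized critical value, $F_n$ tends in probability to $1-\alpha$. At the normalized statistic, it is asymptotically uniform. Hence the size tends to $\alpha$.

Now let the model be linear, with $d_2\to\infty$ and $\|m\|=o(d_2)$. By (4) and Lemma 5, the critical value is $\beta_v+\sqrt2\,d_2\{z_\alpha+o_p(1)\}$. Thus, even without (3),

$$\mathbb P(\text{reject})=\Phi\left(\frac{\beta_{\mathbf 1}-\beta_v}{\sqrt2\,d_2}-z_\alpha\right)+o(1). \tag{7}$$

Substituting the two expansions completes the proof. □

### A.3 Proof of Theorem 3

We work on the event of Proposition 1, where $\ell\asymp d/n$. Formula (7) applies. It also applies to the normal test, with $\beta_v$ replaced by zero. We first find the orders of the sums $S_1,S_2,S_3$ of Lemma 3(b).

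By (5), the form $a$ equals a translation-invariant form up to a factor $1+o(1)$. Since $\Gamma(y,y)=\sup_ff(y)^2/a(f,f)$, we get $h_i=\bar h(1+o(1))$ uniformly in $i$, for some $\bar h\asymp\ell$. The projection gives $H\mathbf 1=0$, so $\|Hh\|=o(\sqrt{\ell d})$. Therefore

$$S_1=\sum_{i,j}H_{ij}^3+o(\ell d)\asymp\ell d,\qquad S_2=4\bar h\sum_{i,j}H_{ij}^3+o(\ell^2d)\asymp\ell^2d.$$

Consider the five terms of $S_3$ in (14). By the bounds stated there, the last two are $o(\ell^2d)$, and the second and third are nonnegative. For the first, two applications of Cauchy–Schwarz give

$$\sum_{i,j,l}H_{ij}^2H_{jl}H_{il}^2\ge\sum_i\frac{(\sum_jH_{ij}^3)^2}{h_i}\ge\frac{(\sum_{i,j}H_{ij}^3)^2}{d_1}\ge c\,\ell^2d.$$

Hence $S_3\asymp\ell^2d$.

In case (i), $\beta_{\mathbf 1}-\beta_v=(1-\nu_3^2)\mu_3^2S_1(1+o(1))$, where $\nu_3$ is read as zero for the normal test. The shift in (7) has a fixed sign and exact order $d^{3/2}/n$. This proves (i).

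If $\nu_3^2=1$, Lemma 3(b), applied with the moments $\mu_r$ and then $\nu_r\mu_r$, gives

$$\beta_{\mathbf 1}-\beta_v=(\nu_3\nu_5-1)\mu_3\mu_5S_2-(\nu_4-1)\mu_3^2\mu_4S_3+o(\ell^2d). \tag{8}$$

Here $\nu_4-1=\mathbb E(v_1^2-1)^2\ge\{\mathbb Ev_1(v_1^2-1)\}^2=1$. If $\mu_5=0\ne\mu_3$, the shift is negative and of exact order $d^{5/2}/n^2$. This proves the equivalence in (ii).

To construct the error laws, add small odd signed measures to the uniform law on $\{\pm1,\pm2,\pm3\}$ and rescale to unit variance. The even moments are unaffected by the perturbation. The linear map from the perturbation to the first, third and fifth moments is invertible. We can therefore keep the mean at zero and let $(\mu_3,\mu_5)$ range over a neighborhood of the origin. This completes (ii).

For (iii), note that $S_2$ and $S_3$ do not depend on the error law. Choose $(\nu_3\nu_5-1)\mu_3\mu_5>0$ with $|\mu_3/\mu_5|$ small. Then (8) is at least $c\ell^2d$, and (7) tends to one. □

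### A.4 Proof of Theorem 4

Since $\mathbb E^*U(v\circ w)=0$, taking conditional expectations in (4) gives $\hat b=\sum_jL_j\beta_{(j)}(\hat\theta)$ up to a negligible error. Here $\beta_{(j)}$ is $\beta_v$ under $\pi_{t_j}$.

Fix $\theta\in\Theta_n$ and apply (13) with $K=J/2$ and $z=x$. It approximates $Q_\theta(x)$ by a polynomial $\mathcal P(x)$ of degree $J$, whose coefficients do not depend on the law of $x$. The error is $\prec\ell^{J/4}d_1\le n^{1/2-c_0J/4}d_2$, which is negligible.

Integrate $\mathcal P(v\circ w)$ over $w$, and over $v$ with respect to $\pi_t^{\otimes n}$. Each monomial involves at most $J$ coordinates, and $\pi_t$ has total mass one. The result is therefore a polynomial $r(t)$ of degree at most $J$. Lagrange's formula gives $\sum_jL_jr(t_j)=r(1)$.

Under the null,

$$\Big(\int v^k\,d\pi_1\Big)\mathbb Ew_i^k=\mathbb Ew_i^k\qquad(0\le k\le J),$$

because both sides vanish for $k=1$. Thus $r(1)=\mathbb E\mathcal P(w)$, and $\sum_jL_j\beta_{(j)}-\beta_{\mathbf 1}$ is negligible uniformly on $\Theta_n$. By (4), $\tilde T-U(w)/(\sqrt2\,d_2)\prec n^{-c}$ on the event $\hat\theta\in\Theta_n$. Lemma 5 now proves (i).

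For Rademacher multipliers, $P_\theta(v\circ e)=D_vP_\theta(e)D_v$, so $\beta_v=0$. By (4) and Lemma 5, both $\max_l\tilde T_l$ and its bootstrap counterpart are approximated in distribution by $\max_lG_{0,l}$. Part (ii) follows as in Section A.2.

For (iii), the squared third moment of $\pi_t$ is quadratic in $t$ and equals one at $t=1$. Lemma 3 therefore gives $\hat b=b(\hat\theta)+O_p(d_2)$ for the pair in question. Hence

$$\hat Q-\hat b=\delta(\hat\theta)+O_p(d_2+\|m\|).$$

The Hanson–Wright inequality gives $\mathbb P^*(\hat Q_l^*>u\,\hat d_{2,l})\le2e^{-cu}$ for $u\ge1$, for every sample and every $l$. The critical value is thus at most $C\log(2N)$, and (iii) follows. □

## Appendix B. Auxiliary Lemmas

Assumptions 1–3 are in force. We use four known inequalities.

**(I1)** Let the $z_i$ be independent and centered, with uniformly bounded moments of each order. For fixed vectors $u_i$ in a Hilbert space, $\|\sum z_iu_i\|\prec(\sum\|u_i\|^2)^{1/2}$ (Marcinkiewicz–Zygmund). For a fixed matrix $B$, $\sum_{i\ne j}B_{ij}z_iz_j\prec\|B\|_{HS}$ (Whittle, 1960).

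**(I2)** For symmetric $n\times n$ matrices $B_i$ and independent signs $s_i$, $\mathbb P(\|\sum s_iB_i\|>u)\le2n\exp\{-u^2/(2\|\sum B_i^2\|)\}$ (Tropp, 2012).

**(I3)** Let $F$ be a function of independent variables, and let $F^{(j)}$ be its value after resampling the $j$-th. For $r\ge2$, $\|F-\mathbb EF\|_{L^r}\le C_r\|\{\sum_j(F-F^{(j)})^2\}^{1/2}\|_{L^r}$ (Boucheron et al., 2005).

**(I4)** A quadratic polynomial in Gaussian variables with variance at least one gives mass at most $C\sqrt u$ to any interval of length $u$ (Carbery & Wright, 2001).

### B.1 Concentration

Put $A_\theta=D_\sigma\Pi_\theta\mathbf K^{1/2}/\sqrt{n\gamma}$, so that $H_\theta=I-(I+A_\theta A_\theta^\top)^{-1}$.

**Lemma 1.** Uniformly on $\Theta_n$, $\operatorname{Tr}H_\theta\le Cd_1$, and $(1+\|m\|)\|H_\theta-H\|_{HS}$ is negligible.

*Proof:* Write $A=A_{\theta_0}$ and $B=A_\theta$. Assumption 1 gives $\|\Pi_\theta-\Pi_{\theta'}\|\prec\|\theta-\theta'\|$. Hence $\|B-A\|\prec(n\gamma)^{-1/2}$, and $B-A$ has rank at most $2q$. The identity

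$$H_\theta-H=(I+AA^\top)^{-1}\{(B-A)B^\top+A(B-A)^\top\}(I+BB^\top)^{-1}$$

shows that $H_\theta-H$ has rank at most $4q$ and norm at most $\|B-A\|$. Its norm is also at most one. Both claims follow from $1+\|m\|\prec\sqrt{d_2}$ and Assumption 3(i). □

In Lemmas 2 and 3 we fix $\theta\in\Theta_n$ and omit it from the notation. By Lemma 1, all bounds are uniform in $\theta$. Let $\Psi=A(I+A^\top A)^{-1/2}$, with rows $\psi_i^\top$. Then $H=\Psi\Psi^\top$, $\|\Psi\|\le1$ and $\|\psi_i\|^2=h_i$. For $x\in\mathbb R^n$, set

$$\Delta=D_x^2-I,\qquad W=\Psi^\top\Delta\Psi,\qquad M=I+W,\qquad R=\Psi M^{-1}\Psi^\top.$$

We write $\Delta_i=x_i^2-1$. For every $x$, $M\succeq(I+A^\top A)^{-1}\succeq n^{-C}I$, and

$$P(\sigma\circ x)=D_xRD_x,\qquad R=H-H\Delta R. \tag{9}$$

With $f=Rx$, differentiation gives

$$\partial_iQ=2f_i-2x_if_i^2-2x_i\Big(R_{ii}-\sum_jx_j^2R_{ij}^2\Big). \tag{10}$$

The last bracket lies in $[0,R_{ii}]$, because $RD_x^2R\preceq R$.

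From now on, $x$ is $w$ or $v\circ w$. Within Lemmas 2 and 3, $m$ and $\kappa$ denote its first and third moments, and $\xi=x-m$. Note that $\mathbb E\Delta_i=0$ in both cases.

**Lemma 2.** We have

$$\|W\|\prec\sqrt\ell,\qquad \|M^{-1}\|\prec1,\qquad \|\Psi^\top\xi\|+\|\Psi^\top x\|\prec\sqrt{d_1}, \tag{11}$$

and $Q(x)-\mathbb EQ(x)-U(x)$ is negligible.

*Proof:* Since $\|\sum_i\Delta_i^2h_i\psi_i\psi_i^\top\|\le\ell\max_i\Delta_i^2$, symmetrization and (I2) give the first bound. The event $\|W\|>1/4$ then has probability smaller than any power of $1/n$, which gives the second. The third follows from (I1) and $\|m\|^2\prec d_1$.

Let $x'$ be an independent copy of $x$, and fix a small $\epsilon>0$. Let $\mathcal E$ be the event that $\|W\|\le1/4$ and that all $|x_i|$ and $|x_i'|$ are at most $n^\epsilon$. Its complement has probability smaller than any power of $1/n$, and every variable below is $\prec n^C$. We may therefore restrict moment bounds to $\mathcal E$.

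On $\mathcal E$, move $x_j$ to any $u\in[-n^\epsilon,n^\epsilon]$. For $z=x$ or $z=x-m$, the Sherman–Morrison formula shows that $(Rz)_i$ changes by

$$R_{ij}\,\frac{(u-x_j)-(u^2-x_j^2)(Rz)_j}{1+(u^2-x_j^2)R_{jj}}=O\big(n^{2\epsilon}|R_{ij}|\{1+|(Rz)_j|\}\big). \tag{12}$$

Also $R_{ii}\le2h_i$ and $\sum_jR_{ij}^2\le4h_i$ on $\mathcal E$.

*Step 1: $\|f\|_4^2$ is negligible.* For any vector $u$,

$$\|\Psi u\|_4^2\le\|\Psi u\|_\infty\|\Psi u\|\le\sqrt\ell\,\|u\|^2.$$

Hence $\|Rm\|_4^2\prec\sqrt\ell\|m\|^2$, and it remains to treat $y=R\xi$. Write $y=H\xi+\Psi(M^{-1}-I)\Psi^\top\xi$. By (I1) and (11),

$$\|y\|_4^2\prec\|h\|+\ell^{3/2}d_1.$$

This suffices under the second alternative of Assumption 3(iii).

Suppose instead that $\Lambda^2\ell\le1$. Let $\tau<\infty$ be the $L^r$ norm of $\|y\|_\infty$. By (I3) and (12),

$$\|y_i-\mathbb Ey_i\|_{L^r}\le Cn^{2\epsilon}\sqrt\ell\,(1+\tau).$$

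By (9), $y=H\xi-H\Delta y$. The resampled vector $y^{(j)}$ is independent of $\Delta_j$, so

$$|\mathbb Ey_i|=\Big|\sum_jH_{ij}\,\mathbb E\{\Delta_j(y_j-y_j^{(j)})\}\Big|\le Cn^{2\epsilon}\Lambda\ell\,(1+\tau).$$

Together these give $\tau\le Cn^{1/r+2\epsilon}\sqrt\ell\,(1+\tau)$. For large $r$ and small $\epsilon$, the coefficient tends to zero. Thus $\|y\|_\infty\prec\sqrt\ell$, and $\|y\|_4^2\le\|y\|_\infty\|y\|\prec\sqrt{\ell d_1}$.

*Step 2: resampling.* Let $F=Q-U$. We have $\partial_iU=2(Hx)_i-2h_ix_i$. Integrate (10) from $x_i$ to $x_i'$, using (12) with $j=i$ to control $f_i$ along the way. On $\mathcal E$, this gives

$$|F-F^{(i)}|\le Cn^{6\epsilon}\{|f_i-(Hx)_i|+f_i^2+h_i\}.$$

The Euclidean norm of the right side is at most $Cn^{6\epsilon}\{\|f-Hx\|+\|f\|_4^2+\|h\|\}$. By (11), $\|f-Hx\|\prec\sqrt{\ell d_1}$. All three terms are negligible, and (I3) completes the proof. □

### B.2 Expansion of the Mean

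Expand $M^{-1}=\sum_{k<K}(-W)^k+(-W)^KM^{-1}$. For $z=x$ or $z=\xi$, we obtain

$$\sum_{i\ne j}R_{ij}z_iz_j-\sum_{k<K}(-1)^kQ_k\prec\ell^{K/2}d_1,\qquad Q_k=\sum_{i\ne j}z_iz_j\{H(\Delta H)^k\}_{ij}. \tag{13}$$

Indeed, the remainder is at most $\|W\|^K\|M^{-1}\|(\|\Psi^\top z\|^2+\sum_ih_iz_i^2)$, and (11) applies.

**Lemma 3.** (a) $\mathbb EQ(x)=b+\delta+O(\ell^2d_1)$, up to a negligible error.

(b) If the $x_i$ are identically distributed and centered, with moments $\mu_r$, then

$$\mathbb EQ(x)=\mu_3^2S_1-\mu_3(\mu_5-2\mu_3)S_2+\mu_3^2(\mu_4-1)S_3+o(\ell^2d_1),$$

where

$$S_1=\sum_{i\ne j}(h_iH_{ij}h_j+H_{ij}^3),\qquad S_2=\sum_{i,j}(2h_i^2H_{ij}h_j+4h_iH_{ij}^3),$$

and $S_3$ is the sum (14) below with all weights equal to one.

*Proof:* Apply (13) with $z=\xi$ and $K=5$. The expected remainder is $o(\ell^2d_1)$. Each $\mathbb EQ_k$ is a sum, over sequences with $i_0\ne i_{k+1}$, of

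$$H_{i_0i_1}\cdots H_{i_ki_{k+1}}\,\mathbb E(\xi_{i_0}\Delta_{i_1}\cdots\Delta_{i_k}\xi_{i_{k+1}}).$$

The expectation factorizes over distinct indices, and it vanishes if an index occurs only once. In particular, $\mathbb EQ_0=\mathbb EQ_1=0$. Put $\bar\kappa_i=\mathbb E\xi_i\Delta_i=\kappa_i-m_i$.

*Two distinct indices.* Each pattern contributes $\sum_{i\ne j}a_ia_j'h_i^uh_j^{u'}H_{ij}^e$, with bounded weights, $e\ge1$ and $u+u'+e=k+1$. This sum is $O(\ell^{k-1}d_1)$. For $e\ge2$, use $\sum H_{ij}^2\le Cd_1$. For $e=1$, we must have $u,u'\ge1$, and we use $\|H-D_h\|\le1$ and $\|h\|^2\le C\ell d_1$.

For $k=2$, the patterns are $iijj$ and $ijij$. They give

$$\mathbb EQ_2=\sum_{i\ne j}\bar\kappa_i\bar\kappa_j(h_iH_{ij}h_j+H_{ij}^3).$$

For $k=3$, the patterns are $iiijj$, $iijij$, $ijiij$ and their reversals. In case (b) they give $\mathbb EQ_3=\mu_3(\mu_5-2\mu_3)S_2+O(\ell^3d_1)$.

*Three distinct indices.* These require $k=4$, with each index occurring twice. If the end indices are $j$ and $l$, the interior is one of the twelve arrangements of $i,i,j,l$. Allowing the indices to coincide adds two-index sums of the above form and $O(\sum h_i^5)$, at a cost of $O(\ell^3d_1)$. Collecting the twelve arrangements gives, up to this error,

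$$\begin{aligned}\mathbb EQ_4=\sum_{i,j,l}(\mathbb E\Delta_i^2)\,\bar\kappa_j\bar\kappa_l\,\big\{&4H_{ij}^2H_{jl}H_{il}^2+3h_iH_{ij}H_{jl}^2H_{il}+h_iH_{ij}h_jH_{il}h_l\\&+2h_jH_{ji}H_{il}^3+2h_jH_{jl}H_{li}^2h_i\big\}.\end{aligned} \tag{14}$$

For fixed $i$, the first three terms are nonnegative quadratic forms. Since $\|H\circ H\|\le\ell$, their totals are at most $C\sum H_{ij}^4$, $C\ell^2\sum H_{ij}^2$ and $C\ell\|H(\bar\kappa\circ h)\|^2$, respectively. Each of the last two is at most $C\ell\|h\|\,\|H(\bar\kappa\circ h)\|$ in absolute value. All five are $O(\ell^2d_1)$.

This proves (b). With $B=D_hHD_h+H\circ H\circ H$, it also shows that

$$\mathbb E\sum_{i\ne j}R_{ij}\xi_i\xi_j=\bar\kappa^\top B\bar\kappa+O(\ell^2d_1).$$

*Nonzero means.* The rest of $Q(x)$ is $m^\top Rm+2m^\top R\xi-\sum_iR_{ii}(m_i^2+2m_i\xi_i)$. Put $\omega=\sqrt\ell\|m\|^2+\ell^{3/2}\sqrt{d_1}\|m\|$. Each of the following steps has an error $\prec\omega$.

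- By (11), $\mathbb E\,m^\top Rm$ may be replaced by $m^\top Hm$, and $\sum_iR_{ii}m_i^2$ may be dropped.
- Resampling $x_i$ changes $R_{ii}$ by $\prec h_i^2$. Hence $\mathbb E\xi_iR_{ii}\prec h_i^2$, and $\mathbb E\sum_im_i\xi_iR_{ii}$ may be dropped.
- Expand $M^{-1}$ with $K=3$. We have $\mathbb E\Delta H\xi=\bar\kappa\circ h$ and $(\mathbb E\Delta H\Delta H\xi)_i=h_i^2\,\mathbb E\xi_i\Delta_i^2$. So $\mathbb E\,m^\top R\xi$ may be replaced by $-m^\top H(\bar\kappa\circ h)$.
- Since $0\preceq B\preceq2\ell^2I$ and $\kappa^\top B\kappa\le C\ell d_1$, we may replace $\bar\kappa$ by $\kappa$ everywhere.

Finally, $n^\epsilon\ell^{3/2}\sqrt{d_1}\|m\|\le\ell^2d_1+n^{2\epsilon}\ell\|m\|^2$. This proves (a). □

### B.3 Estimation Effects

**Lemma 4.** Let $v$ be a multiplier vector or $\mathbf 1$. The suprema over $\theta\in\Theta_n$ of

$$\big|Q_\theta(v\circ D_\sigma^{-1}\varepsilon(\theta))-\beta_v(\theta)-U(v\circ w)\big|\qquad\text{and}\qquad\big|\,\|P_\theta(\varepsilon(\theta))\|_{HS}-d_2\big|$$

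are negligible.

*Proof:* Fix $\theta$. The vector $\eta=D_\sigma^{-1}\{\varepsilon(\theta)-\varepsilon(\theta_0)\}$ is deterministic, and $\|\eta\|_\infty\prec n^{-1/2}$. We claim that

$$\|\Psi^\top(v\circ\eta)\|\prec\sqrt{d_1/n}.$$

For multipliers, this follows from (I1). For $v=\mathbf 1$, use $\Psi^\top\eta=\Psi^\top D_\sigma^{-1}\Pi_\theta D_\sigma\eta$. The projection removes the linear term of the Taylor expansion at $\theta$, so $\|\Pi_\theta D_\sigma\eta\|\prec n^{-1/2}$.

Along $x(t)=v\circ(w+t\eta)$, $0\le t\le1$, the matrices $\Delta$ and $W$ change by $\prec n^{-1/2}$ in norm. The bounds (11) for $W$, $M^{-1}$ and $\Psi^\top x$ therefore hold uniformly in $t$. By (10),

$$\Big|\frac{d}{dt}Q_\theta(x(t))\Big|\le2\|\Psi^\top(v\circ\eta)\|\,\|M^{-1}\Psi^\top x\|+2\max_i|v_i\eta_ix_i|\,(\|f\|^2+\operatorname{Tr}R)\prec\frac{d_1}{\sqrt n}.$$

Lemma 2 applies at $t=0$. By (I1) and Lemma 1, $U_\theta-U$ is negligible. This proves the first claim at fixed $\theta$.

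For the second, take $v=\mathbf 1$. By (9), $P_\theta(\varepsilon(\theta))$ has the same nonzero eigenvalues as $M^{-1/2}(\Psi^\top\Psi+W)M^{-1/2}$ evaluated at $x(1)$. Here $\|M^{-1/2}-I\|\prec\sqrt\ell$ and $\|\Psi^\top\Psi\|_{HS}=\|H_\theta\|_{HS}$. Also $\|W\|_{HS}\prec\|h\|+n^{-1/2}d_2$ by (I1). The claim follows from Lemma 1.

Because $\gamma\ge n^{-C}$, both expressions are Lipschitz in $\theta$ with constants $\prec n^{C'}$. A net of $\Theta_n$ with polynomially many points therefore gives the uniform bounds. □

### B.4 Gaussian Approximation

**Lemma 5.** Consider $N=n^{o(1)}$ pairs $(k,\gamma)$ that satisfy the assumptions with common constants, and define all $G_l$ and $G_{0,l}$ from the same $Z$. Let $V$ be a function of the data, and $V^*$ a function of the data and the multipliers. Suppose that, with probability tending to one, they are within $n^{-c}$ of

$$\max_l\frac{U_l(w)}{\sqrt2\,d_{2,l}}\qquad\text{and}\qquad\max_l\frac{U_l(v\circ w)}{\sqrt2\,d_{2,l}},$$

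respectively. Then

$$\sup_t|\mathbb P(V\le t)-\mathbb P(\max_lG_l\le t)|\to0,\qquad \sup_t|\mathbb P^*(V^*\le t)-\mathbb P(\max_lG_{0,l}\le t)|\to_p0.$$

*Proof:* We use Lindeberg replacement, as in Mossel et al. (2010). Smooth the indicator of an orthant at scale $u<1$ by a product of one-dimensional cutoffs. Its partial derivatives up to order three are $O(u^{-3})$.

Replace $w_i$ by $m_i+Z_i$, one coordinate at a time. The means agree, and the second moments differ by $m_i^2$. Each $U$ is affine in $x_i$, with slope $2\sum_{j\ne i}H_{ij}x_j$. The squared $L^3$ norm of this slope is at most $Ca_i$, where

$$a_i=\sum_jH_{ij}^2+\Big(\sum_{j\ne i}H_{ij}m_j\Big)^2,\qquad \max_ia_i\prec\ell d_2,\qquad \sum_ia_i\prec d_2^2.$$

By Taylor's theorem, the total change in expectation is at most

$$CN^3u^{-3}\max_l\sum_i\left(\frac{m_i^2a_i}{d_2^2}+\frac{a_i^{3/2}}{d_2^3}\right)\prec u^{-3}\sqrt\ell.$$

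Next,

$$\sqrt2\,d_2G-U(m+Z)=\sum_ih_i(Z_i^2-1+2m_iZ_i)\prec\|h\|,$$

which is negligible. Take $u=n^{-a}$ with $a>0$ small. By (I4), removing the smoothing and the remaining errors costs $O(N\sqrt u)+o(1)=o(1)$. This proves the first claim.

For the second, we use the two-copy argument of Hoeffding (1952). Let $v'$ be an independent copy of $v$. The pair $(v_iw_i,v_i'w_i)$ has mean zero and identity covariance. The same replacement therefore compares it with two independent standard normals.

Write $F^*(t)=\mathbb P^*(V^*\le t)$ and $F(t)=\mathbb P(\max_lG_{0,l}\le t)$. We obtain, uniformly in $t$,

$$\mathbb EF^*(t)=F(t)+o(1),\qquad \mathbb EF^*(t)^2=F(t)^2+o(1).$$

Hence $\sup_t\mathbb E\{F^*(t)-F(t)\}^2\to0$. Since $F$ is continuous and $F^*$ is monotone, comparison at finitely many quantiles of $F$ gives uniform convergence in probability. □
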